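# Learning Augmented Bayes Networks of Treewidth $k$: The Best Approximation Ratio Is $k^{(1+o(1))k}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A naive Bayes classifier can be improved by adding arcs between its attributes. If these arcs must form a forest, a greedy algorithm finds the network with the best MDL score. We ask what can be guaranteed when the forest is replaced by a structure of treewidth $k$, the usual condition for efficient inference. The best previous guarantee, proved by Karger and Srebro for the likelihood score, is a $k^{-(2+o(1))k}$ fraction of the optimal improvement in score. We give a deterministic algorithm, polynomial for fixed $k$, that obtains a $k^{-(1+o(1))k}$ fraction for MDL and every other decomposable score. Our main result is that this exponent is optimal unless P = NP, even if the learner may output a network of logarithmic treewidth. We also show that, for weights on pairs of attributes, the maximum spanning forest has the best possible approximation ratio up to a factor $O(\log^4 k)$.

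## 1 Introduction

A Bayesian classifier predicts a class label from a model of the joint distribution of the label and $n$ attributes. The simplest model, naive Bayes, treats the attributes as independent within each class. Augmenting arcs between attributes remove part of this assumption. We call the resulting decrease in description length (MDL score) the *gain* of the network.

How far can the assumption be relaxed before a good network becomes hard to find? Friedman, Geiger and Goldszmidt [9], building on Chow and Liu [5], find the best augmenting tree in polynomial time. Keogh and Pazzani [15] allow forests, and Hamine and Helman [12] show that a maximum spanning forest computation gives the largest MDL gain among them. Exact optimization is NP-hard for networks with two parents per node [4], for polytrees [6], and for treewidth two [16, 20]. Approximation algorithms are known for bounded in-degree [21] and for polytrees [13]. There are also positive results when the data are assumed to come from a model of small treewidth [18].

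For arbitrary data and treewidth $k$, the closest work is that of Karger and Srebro [14]. They approximate the best gain in likelihood within a factor $8^k k!(k+1)!=k^{(2+o(1))k}$. To our knowledge this ratio has not been improved, and no hardness factor growing with $k$ was known. A ratio polynomial in $k$, or even an absolute constant, therefore remained possible.

In this paper we determine the growth of the best ratio. Let $\mathrm{OPT}_k$ be the largest gain of a network whose augmenting structure has treewidth, or *width*, at most $k$.

**Theorem 1.** *For every decomposable score and every fixed $k\ge1$, a deterministic polynomial time algorithm finds a network of width at most $k$ with gain at least $\mathrm{OPT}_k/(6k+6)^{k+2}$.*

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix a sufficiently large $k$ and any constant $A$. Unless P = NP, no polynomial time algorithm finds, for every binary data set, a network of width at most $\max(k,A\log n)$ with MDL gain at least*
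$$\mathrm{OPT}_k\Big/\left(\frac{ck}{\log^9k}\right)^{k}.$$
*The same holds for the gain in likelihood.*

A graph of treewidth $k$ is a union of $k$ forests. For nonnegative edge weights, a maximum spanning forest therefore has at least $1/k$ of the weight of any subgraph of treewidth $k$. No efficient algorithm does much better.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every sufficiently large fixed $k$, it is NP-hard to approximate within $ck/\log^4k$ the largest number of edges in a subgraph of treewidth at most $k$. This remains true if the output may have treewidth $n^{\epsilon}$, for some $\epsilon=\epsilon(k)>0$.*

These are worst-case results, asymptotic in $k$. As in [14], the ratios refer to the gain and not to the total description length.

Sections 2 and 3 define the structures and scores and collect the tools. Section 4 explains the ideas. Section 5 gives the algorithm, Section 6 gives the reduction, and Section 7 contains the proofs.

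## 2 Augmented Bayes Networks of Width $k$

Let $V$ be the set of attributes and $C$ the class. An *augmented Bayes network of width at most $k$* satisfies the following conditions.

- The class has no parents and is a parent of every attribute.
- The augmenting arcs form a directed acyclic graph on $V$.
- The moral graph of the augmenting arcs has treewidth at most $k$.

Write $\Pi_v$ for the set of attribute parents of $v$, and call $\Pi_v\cup\{v\}$ the *family* of $v$. The *moral graph* is obtained by making every family a clique. Width one gives exactly the forests of [12, 15].

A graph has treewidth at most $k$ if it has a tree decomposition with bags of size at most $k+1$. Equivalently, edges can be added and the vertices ordered so that the earlier neighbors of each vertex form a clique of size at most $k$. We call such an ordered supergraph a *$k$-completion*. The treewidth of a set of hyperedges is that of the graph obtained by making each hyperedge a clique.

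## 3 Background

A score is *decomposable* if the gain over naive Bayes has the form $\sum_v g_v(\Pi_v)$, with $g_v(\emptyset)=0$. For MDL on $N$ records [9],
$$g_v(S)=N\,I(X_v;X_S\mid C)-\frac{\ln N}{2}\,\|C\|\,(\|X_v\|-1)\Big(\prod_{u\in S}\|X_u\|-1\Big). \tag{1}$$
Here $I$ is empirical conditional mutual information, and $\|X\|$ is the number of states of $X$. The likelihood gain is the first term alone. With a constant class, maximizing it is the problem of [14]. Our algorithm takes as input a table of rational values $g_v(S)$ for $|S|\le k$. They may be negative and need not be monotone.

The lower bounds use three standard results.

**Label Cover** [2, 19; see also 7]. An instance is a biregular bipartite graph, with a map $\pi_{xv}$ from left labels to right labels on each edge $xv$. A labeling satisfies $xv$ if $\pi_{xv}$ sends the label of $x$ to that of $v$. For every $\eta>0$ there is a polynomial time reduction from 3SAT to instances with label sets of constant size. Satisfiable formulas give instances in which all edges can be satisfied. Unsatisfiable formulas give instances in which at most an $\eta$ fraction can be satisfied.

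**Small-bias sets** [1]. For $x\in\{\pm1\}^n$ let $\chi_T(x)=\prod_{v\in T}x_v$. In time polynomial in $n/\epsilon$ one can construct a multiset of points on which every $\chi_T$ with $T\neq\emptyset$ has mean at most $\epsilon$ in absolute value.

**Bernstein's inequality.** We use the following consequence. If $Z$ is a sum of independent $\{0,1\}$ variables and $\lambda>0$, then
$$\Pr\big[\sqrt Z>\sqrt{\mathbb EZ}+\sqrt\lambda\,\big]\le e^{-\lambda}. \tag{2}$$

We also need a version of Feige's hardness result for coverage [7, 8], with an added bound on pairwise intersections. It is proved in Section 7.2. The *density* of a subset of $U$ is its size divided by $|U|$.

**Lemma 1.** *For every $\delta\in(0,1)$ there is an integer $m$ with the following property. Given a 3SAT formula $\psi$ and an integer $D$, one can construct, in time polynomial in $|\psi|$ and $D$, a set $U$ and subsets $S_{x,a}$ for $x\in[Q]$, $a\in[m]$. They satisfy $Q\ge D$, $|U|\ge QD$, and:*

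*(a) Every set has density $1/Q$. Two sets with different index pairs intersect in density at most $1/(QD)$.*

*(b) If $\psi$ is satisfiable, there is a map $a^*$ such that the sets $S_{x,a^*(x)}$ partition $U$.*

*(c) If $\psi$ is unsatisfiable, then for every $\beta\ge0$ the union of any $\beta Q$ of the sets has density at most $1-e^{-\beta}+\delta$.*

## 4 Some Insights

This section is informal, and the proofs do not depend on it.

Karger and Srebro lose two factorials. The first comes from restricting attention to *windmills*, whose cliques are the root paths of a shallow forest. The second comes from searching for a good windmill. We reduce the second loss to $2^{O(k)}$. We use a linear program on paths, like that of Bateni, Charikar and Guruswami [3], and round it from the root down, as Garg, Konjevod and Ravi [10] do. Each step is damped by a constant, and a conflict over a vertex is decided in favor of the longer path. The expected number of harmful conflicts is then a geometric series.

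The first factorial turns out to be essentially unavoidable. We start from the recursive tree construction of Halperin and Krauthgamer [11]. Place a hard coverage instance at each level of a tree. For a satisfiable formula, a thin subtree covers every sequence of elements exactly once. For an unsatisfiable formula, the paths of a thin subtree that cover a random sequence behave like a critical branching process, so long paths are rare. Used directly, a tree of height $H$ costs treewidth $H$ and gives a gap of only about $\sqrt H$.

The main new step is to fit a much taller tree into the same treewidth. Its $h2^t$ levels play a random knockout tournament with $h$ winners, and only winning levels earn a reward. The schedule resembles the merging of buffers in Munro and Paterson [17], and only $(t+1)h$ levels are in play at any time. A solution cannot predict the winners. To collect many rewards it must therefore keep a very long path, which is rarely possible.

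For hyperedges of size $r+1$, with $r$ at most about $\log k$, this gives a gap of $(k/\mathrm{polylog}\,k)^r$. Attaching a new copy of the instance to each hyperedge multiplies the gaps and adds only $r+1$ to the treewidth. Repeating this about $k/(r+1)$ times gives Theorem 2.

## 5 The Algorithm

Introduce a new symbol $v^*$ for each attribute $v$. A *word* is a sequence of at most $k+1$ distinct attributes, optionally followed by one symbol $v^*$ such that $v$ occurs in the sequence. A word that ends in $v^*$ and has attribute set $F$ proposes $F$ as the family of $v$. Its weight $\mathrm{wt}$ is $\max(0,g_v(F\setminus\{v\}))$. All other words have weight zero.

A *packing* is a set of words that contains the empty word, is closed under prefixes, and has no two words ending in the same symbol. Write $\sigma_i$ for the prefix of $\sigma$ of length $i$. A *rival* of a nonempty word is a different word that ends in the same symbol and is at least as long.

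1. Maximize $\sum_\sigma \mathrm{wt}(\sigma)y_\sigma$ subject to $y\ge0$, $y_\emptyset=1$ and, for every word $\sigma$ and symbol $s$,
$$\sum_{\tau\text{ properly extends }\sigma\text{ and ends in }s}y_\tau\le y_\sigma. \tag{3}$$
Discard the words with $y_\sigma=0$.

2. For each remaining nonempty word set $p_\sigma=y_\sigma/(3y_{\sigma'})$, where $\sigma'$ is $\sigma$ without its last symbol.

3. Let $p(\tau\mid\sigma)$ be the product of $p_\rho$ over the prefixes $\rho$ of $\tau$ that are not prefixes of $\sigma$. Define
$$\Phi(p)=\sum_\sigma \mathrm{wt}(\sigma)\prod_{i=1}^{|\sigma|}\Big[p_{\sigma_i}\cdot\max\Big(0,\;1-\sum_{\tau\text{ rival of }\sigma_i}p(\tau\mid\sigma)\Big)\Big].$$
One at a time, set each $p_\rho$ to whichever of $0$ and $1$ gives the larger $\Phi$.

4. Call a word *active* if all its nonempty prefixes have $p=1$. Keep the active words none of whose prefixes has an active rival.

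5. Given an ordering of $V$, accept each kept word of positive weight whose final symbol $v^*$ has $v$ last in the proposed family. By the method of conditional expectations, find an ordering whose accepted weight is at least the average over all orderings.

6. Give each attribute its accepted family, if it has one. Add the arcs from $C$ and return the network.

There are $n^{O(k)}$ words, so the running time is polynomial for fixed $k$.

## 6 The Reduction

Fix positive integers $r,h,t$ with
$$2^t\ge12h^{r+1},\qquad h\ge9t^3, \tag{4}$$
and put $H=h2^t$. Note that $r<t$. Given a formula $\psi$ and an integer $K\ge1$, we construct a hypergraph as follows.

1. **Sets.** Apply Lemma 1 with $\delta=16^{-t}$ and $D=5HK^{r+1}m^{3H}$.

2. **Tournament.** Divide the *levels* $1,\dots,H$ into $2^t$ consecutive $h$-tuples. Place these in order at the leaves of a complete binary tree, whose internal vertices we call *matches*. A match receives an $h$-tuple from each child and outputs an $h$-tuple. It has $h$ coins, and the $j$th coin decides which child supplies the $j$th entry. The other $j$th entry is *eliminated*. The $h$ levels output at the root are the *winners*.

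   Let $\Omega$ be the set of outcomes $\omega$ of all the coins. The *time* of a match is the largest level at a leaf below it. Let $\omega_{<i}$ consist of the coins of the matches with time less than $i$.

3. **Nodes.** A *node* at level $i$ is a tuple
$$\nu=(\omega_{<i};\,x_1,\dots,x_i;\,a_1,\dots,a_i),\qquad x_j\in[Q],\ a_j\in[m].$$
Its *ancestors* are its truncations to levels $1,\dots,i$, so they include $\nu$. Its *type* is obtained by deleting the $a_j$. The nodes consistent with $\omega$ form a forest $T_\omega$.

   The node $\nu$ *covers* $z\in U^H$ if $z_j\in S_{x_j,a_j}$ for all $j\le i$. The fraction of $U^H$ that it covers is its *weight* $w(\nu)=Q^{-i}$.

4. **Inner vertices.** Let $P$ be an odd prime larger than the number of nodes, and let $\Gamma=\mathbb Z_P^2$. Give the $j$th node $\nu$ the shift $s_\nu=(j,j^2)$. The *inner vertices* are the pairs consisting of a type and an element of $\Gamma$. For $\gamma\in\Gamma$ put
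$$u(\gamma,\nu)=(\mathrm{type}(\nu),\ \gamma+s_\nu).$$
The vertices $u(\gamma,\nu)$, as $\nu$ ranges over all nodes, form *cell* $\gamma$.

5. **Outer vertices.** The set of *outer vertices* is $\mathcal O=\Gamma\times\Omega\times U^H$.

6. **Hyperedges.** For every outer vertex $(\gamma,\omega,z)$, include all sets
$$\{(\gamma,\omega,z),\,u(\gamma,\nu_1),\dots,u(\gamma,\nu_r)\}$$
such that $\nu_1,\dots,\nu_r$ are distinct nodes on one root path of $T_\omega$, all cover $z$, and all lie at winning levels of $\omega$.

For fixed $r,h,t$, the construction takes time polynomial in $|\psi|$ and $K$. Put $Y=|\mathcal O|\binom hr$.

**Proposition 1.** *If $\psi$ is satisfiable, some set of $Y$ hyperedges has treewidth less than $(t+1)h$. If $\psi$ is unsatisfiable, every set of hyperedges of treewidth at most $K$ has size at most $3(9t^3/h)^rY$.*

## 7 Proof

### 7.1 Proof of Theorem 1

*A heavy packing exists.* Take a $k$-completion of the moral graph of an optimal network. Independently, let each attribute choose at most one earlier neighbor to point to, choosing each with probability $1/(k+1)$. It points to nothing with probability at least $1/(k+1)$. The *path of $u$* is obtained by following pointers from $u$ and reversing the sequence.

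Take the empty word and all paths with at most $k+1$ attributes. If the family of $v$, listed in the order of the completion, is the path of its last member, also take that path followed by $v^*$. The result is a packing. Each family is a clique of size at most $k+1$, so it is taken with probability at least $(k+1)^{-(k+1)}$. The indicator vector of a packing satisfies (3). Hence the linear program has value at least $\mathrm{OPT}_k/(k+1)^{k+1}$.

*The initial value of $\Phi$ is large.* By (3), Step 2 gives $p_\sigma\in(0,1/3]$. Let $\tau$ be a rival of $\sigma_i$. The symbols of a word are distinct, so $\tau$ does not extend $\sigma_i$. Its longest common prefix with $\sigma$ is therefore $\sigma_j$ for some $j<i$. Since $|\tau|\ge i$,
$$p(\tau\mid\sigma)=3^{-(|\tau|-j)}\frac{y_\tau}{y_{\sigma_j}}\le3^{-(i-j)}\frac{y_\tau}{y_{\sigma_j}}.$$
By (3), the sum over all rivals of $\sigma_i$ is at most $\sum_{j<i}3^{-(i-j)}\le1/2$. Also $\prod_i p_{\sigma_i}=3^{-|\sigma|}y_\sigma$. Thus initially
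$$\Phi\ge6^{-(k+2)}\sum_\sigma\mathrm{wt}(\sigma)y_\sigma.$$

*Step 3 does not decrease $\Phi$.* Consider the term of $\sigma$ as a function of one variable $p_\rho$. If $\rho$ is a prefix of $\sigma$, the term is linear. Otherwise it is a product of nonnegative, nonincreasing convex functions, and such a product is convex. So $\Phi$ is convex in each variable separately, and one of the endpoints $0,1$ is at least as good as the current value.

*The output is valid.* After Step 3, $\Phi$ equals the total weight of the kept words. These words are closed under prefixes. No two end in the same symbol, since one would be an active rival of the other. So they form a packing.

The unstarred words of a packing are the root paths of a forest on a subset of $V$, and each has at most $k+1$ vertices. Joining every vertex to its ancestors gives a graph of treewidth at most $k$ in which every proposed family is a clique. Each attribute has at most one proposed family, and Step 5 ensures acyclicity. A random ordering accepts each proposal of positive weight with probability at least $1/(k+1)$.

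The total loss is at most $(k+1)^{k+1}\cdot6^{k+2}\cdot(k+1)=(6k+6)^{k+2}$. ∎

### 7.2 Proof of Lemma 1

Take a Label Cover instance with left vertices $[q]$ and left labels $[m]$. The constants $s,b,\eta$ are chosen below. Let $U_0$ consist of all tuples $(v,x_1,\dots,x_s,f)$, where $v$ is a right vertex, each $x_i$ is a neighbor of $v$, and $f$ maps right labels to $[s]$. Put such a tuple in $S^0_{x,a}$ if, for some $i$, we have $x_i=x$ and $f(\pi_{xv}(a))=i$.

These $s$ events are disjoint, and each has probability $1/(qs)$. So $S^0_{x,a}$ has density $1/q$. Under a labeling that satisfies all edges, a tuple lies in $S^0_{x,a^*(x)}$ exactly when $x=x_i$, where $i$ is the value of $f$ at the label of $v$. These sets therefore partition $U_0$.

Now suppose that $\psi$ is unsatisfiable, and choose $\beta q$ sets. We may assume $\beta\le\ln(1/\delta)$, since otherwise the bound in (c) is trivial. The choice assigns to each $x$ a list $L_x$ of labels, of average length $\beta$. In a random tuple, some $L_{x_i}$ is longer than $b$ with probability at most $s\beta/b$.

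For $i\ne j$, the probability that $L_{x_i}$ and $L_{x_j}$ both have length at most $b$ and have intersecting projections to $v$ is at most $b^2\eta$. To see this, label each left vertex at random from its list (arbitrarily if the list is empty). Label each right vertex by projecting the label of a random neighbor. The expected fraction of satisfied edges is at least that probability divided by $b^2$.

When the $s$ projected lists are disjoint, a random $f$ leaves the tuple uncovered with probability at least $(1-1/s)^{\sum_i|L_{x_i}|}$. By Jensen's inequality, the uncovered density is at least
$$(1-1/s)^{s\beta}-s\beta/b-s^2b^2\eta.$$
Choose $s$ large, then $b$ large, then $\eta$ small, all depending only on $\delta$. The bound is then at least $e^{-\beta}-\delta$.

It remains to make intersections small. Take a prime $R\ge\max(D,qm)$ and identify the pairs $(x,a)$ with distinct elements of $\mathbb Z_R$. Let $U$ consist of the pairs $(e,\phi)$, where $e\in U_0$ and $\phi$ is one of the $R^2$ affine maps of $\mathbb Z_R$. For $y\in\mathbb Z_R$ define
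$$S_{(x,y),a}=\{(e,\phi):e\in S^0_{x,a},\ \phi(x,a)=y\}.$$
Then $Q=qR\ge D$ and $|U|\ge qR^2\ge QD$. The values of a random $\phi$ are uniform and pairwise independent, which gives (a). The map $(x,y)\mapsto a^*(x)$ gives (b). For fixed $\phi$, a collection of $\beta Q$ new sets restricts to $\beta_\phi q$ old sets, where $\mathbb E\beta_\phi=\beta$. Concavity of $1-e^{-\beta}$ gives (c). ∎

### 7.3 Proposition 1: the satisfiable case

Call a node *honest* if $a_j=a^*(x_j)$ for all $j$. Take all hyperedges defined by honest nodes. For every $\omega$ and $z$, exactly one honest node of $T_\omega$ at each level covers $z$, and these nodes form a path. So we have taken $Y$ hyperedges.

Each type has exactly one honest node. The hyperedges taken for different $\gamma$ are therefore disjoint, and it suffices to treat one $\gamma$.

Use the forest of all honest nodes as a decomposition forest. The bag of a node at level $i$ holds $u(\gamma,\nu')$ for each ancestor $\nu'$ whose level is not eliminated by $\omega_{<i}$. An eliminated level never returns, so the bags containing a given vertex are connected. The surviving levels lie in the leaf tuple containing $i$ and in at most $t$ tuples waiting for a match. Each bag therefore has size at most $(t+1)h$.

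For each $(\gamma,\omega,z)$, attach one more bag to the honest level-$H$ node of $T_\omega$ that covers $z$. This bag holds the outer vertex and its $h$ neighbors. The neighbors are at winning levels, so they lie in the bag of that node. We have a decomposition of width less than $(t+1)h$. ∎

### 7.4 Proposition 1: the unsatisfiable case

Fix a set $E'$ of hyperedges of treewidth at most $K$. Let $G$ be a $K$-completion of its graph, on all the inner and outer vertices. Adjacency and the word "earlier" refer to $G$.

Let $\mathcal I_i$ be the set of inner vertices at level $i$. Let $\mathcal I_{<i}$ be the set of those at smaller levels, and $\mathcal I$ the set of all inner vertices. Since $|\mathcal I_{i+1}|\ge Q|\mathcal I_i|$, $Q\ge D$ and $|U|\ge QD$,
$$|\mathcal I_{<i}|\le2|\mathcal I_i|/D,\qquad|\mathcal I|\le2|\mathcal O|/D. \tag{5}$$

The map $\nu\mapsto u(\gamma,\nu)$ is injective, and each inner vertex lies in at most $m^H$ cells. Moreover, *two different cells share at most one vertex*. Indeed, $u(\gamma,\nu)=u(\gamma',\nu')$ implies $s_\nu-s_{\nu'}=\gamma'-\gamma$, and a nonzero difference $(j-j',j^2-j'^2)$ determines $j$ and $j'$.

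Say that $\nu$ is *marked in cell $\gamma$* if $u(\gamma,\nu)$ is adjacent to a vertex of cell $\gamma$ at a smaller level. We first show that marks are scarce.

**Lemma 2.** *For uniformly random $\gamma$ and $\omega$, the expected total weight of the nodes of $T_\omega$ marked in cell $\gamma$ is at most $2H$.*

*Proof.* Suppose that $u\in\mathcal I_i$ represents a marked node in two different cells. Then it has neighbors $v,v'\in\mathcal I_{<i}$, one in each cell. They are distinct, because the two cells share only $u$.

At most $K|\mathcal I_{<i}|$ vertices $u$ are earlier neighbors of a vertex of $\mathcal I_{<i}$. For any other such $u$, both $v$ and $v'$ are earlier than $u$, so they are adjacent. There are at most $K|\mathcal I_{<i}|$ edges within $\mathcal I_{<i}$. The edge $vv'$, together with the choice of a cell at each end, determines $u$.

Hence at most $2Km^{2H}|\mathcal I_{<i}|$ vertices of $\mathcal I_i$ represent marked nodes in more than one cell. By (5) and the choice of $D$, the number of marked pairs $(\gamma,\nu)$ at level $i$ is at most
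$$|\mathcal I_i|+2Km^{3H}|\mathcal I_{<i}|\le2|\mathcal I_i|.$$

If $\omega_{<i}$ has $n_i$ possible values, then $|\mathcal I_i|=|\Gamma|n_iQ^i$. Each marked pair at level $i$ thus contributes exactly $1/|\mathcal I_i|$ to the expectation. Sum over $i$. ∎

The *rank* of a marked node is its number of marked ancestors, including itself. The next lemma is the only place where unsatisfiability is used.

**Lemma 3.** *Fix $\gamma$ and $\omega$. Let $B$ be the total weight of the marked nodes of $T_\omega$, and let $d=2^t$. The nodes of rank $d$ cover at most a $5B/d^2$ fraction of $U^H$.*

*Proof.* For $\nu\in T_\omega$ at level $i$, let $f(\nu)$ be the probability that a random $z$ is covered by a node of rank $d$ in the subtree of $\nu$, given that $\nu$ covers $z$. Under this condition, the event depends only on $z_{i+1},\dots,z_H$. Nodes of rank $d$ have $f=1$.

For any other node put $\beta(\nu)=Q^{-1}\sum_{\nu'}f(\nu')$, summing over its children. We claim that
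$$f(\nu)\le\beta(\nu),\qquad f(\nu)\le1-e^{-\beta(\nu)}+\delta. \tag{6}$$
At level $H$ both $f$ and $\beta$ vanish. Otherwise fix $z_{i+2},\dots,z_H$, and consider the children whose events hold for this suffix. Their expected number is $\beta(\nu)Q$. The event for $\nu$ holds exactly when $z_{i+1}$ lies in the set of one of these children. The union bound gives the first inequality. Lemma 1(c) and Jensen's inequality give the second.

Using $-\ln(1-y)\ge y+y^2/2$ with $y=f(\nu)-\delta$, we obtain
$$\beta(\nu)\ge f(\nu)+f(\nu)^2/2-2\delta. \tag{7}$$
When $f(\nu)<\delta$, this follows instead from the first inequality in (6).

Let $W_j=\sum w(\nu)$ and $\mu_j=\sum w(\nu)f(\nu)$, both summed over the nodes of rank $j$. The fraction to be bounded is at most $\mu_1$. Also $\mu_j\le W_j$ and $\sum_jW_j\le B$.

Let $\nu$ have rank $j<d$. Apply the first inequality of (6) repeatedly below $\nu$, stopping at marked nodes. This shows that $w(\nu)\beta(\nu)$ is at most the sum of $wf$ over the descendants of $\nu$ of rank $j+1$. Summing over $\nu$ and using (6), (7) and Cauchy–Schwarz gives
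$$\mu_{j+1}\ge\mu_j,\qquad \mu_{j+1}\ge\mu_j+\frac{\mu_j^2}{2W_j}-2\delta W_j.$$

Recall that $\delta=d^{-4}$. If $\mu_1\le\sqrt{8\delta}\,B$, we are done. Otherwise $\mu_j>\sqrt{8\delta}\,W_j$ for all $j\le d$, so $\mu_{j+1}\ge\mu_j+\mu_j^2/(4W_j)$ for $j<d$. It follows that
$$\frac1{\mu_j}-\frac1{\mu_{j+1}}\ge\frac1{4W_j+\mu_j}\ge\frac1{5W_j}.$$
Since $\mu_d=W_d$, summing gives
$$\frac1{\mu_1}\ge\sum_{j=1}^d\frac1{5W_j}\ge\frac{d^2}{5B}.\qquad∎$$

Define the *credit* of $(\gamma,\omega,z)$ as follows. Among the nodes of $T_\omega$ that are marked in cell $\gamma$ and cover $z$, take the largest number of marked ancestors at winning levels. If there is no such node, the credit is zero.

**Lemma 4.** *All but a $12h/2^t$ fraction of the outer vertices have credit at most $8t^3$.*

*Proof.* Put $\lambda=3t$. Fix a cell and a marked node $\nu$ at level $i$. Let $\Lambda(\nu)$ be the set of levels of its marked ancestors. This set is fixed as $\omega$ varies over the outcomes consistent with $\nu$.

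Consider a match with time at least $i$. Let $\alpha$ be the number of elements of $\Lambda(\nu)$ in its two inputs, and let $\alpha'$ be the number in its output. The coins of this match are not part of $\omega_{<i}$. Given all other coins, $\alpha'$ is a sum of independent $\{0,1\}$ variables with mean $\alpha/2$. By (2),
$$\sqrt{\alpha'}\le\sqrt{\alpha/2}+\sqrt\lambda \tag{8}$$
except with probability $e^{-\lambda}$.

Call $\nu$ *lucky* for $\omega$ if (8) fails in some match with time at least $i$. This has probability at most $2^te^{-\lambda}$. By Lemma 2, a random outer vertex has its $z$ covered by a lucky marked node with probability at most
$$2H\cdot2^te^{-3t}\le2h/2^t.$$
By Lemmas 2 and 3, its $z$ is covered by a node of rank $2^t$ with probability at most $10H/4^t=10h/2^t$.

Suppose that neither event occurs, and let $\nu$ be a marked node covering $z$. All ancestors of $\nu$ cover $z$, so $\Lambda=\Lambda(\nu)$ has fewer than $2^t$ elements.

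We claim that (8) holds for $\Lambda$ in *every* match. A match with time $\ell$ involves only levels up to $\ell$. The set $\Lambda\cap[\ell]$ is either empty or equals $\Lambda(\nu')$ for a marked ancestor $\nu'$ at level at most $\ell$. That ancestor covers $z$, so it is not lucky. This proves the claim.

Let $b_j$ be the average number of elements of $\Lambda$ in a tuple at height $j$ of the tournament. Then $b_0\le1$. By (8) and the triangle inequality in $L_2$, we have $\sqrt{b_{j+1}}\le\sqrt{b_j}+\sqrt\lambda$. The number of winners in $\Lambda$ is therefore
$$b_t\le(1+t\sqrt{3t})^2\le8t^3.\qquad∎$$

We can now count $E'$. The *partners* of an outer vertex $(\gamma,\omega,z)$ are the inner vertices that share a hyperedge of $E'$ with it. They lie in cell $\gamma$, and they represent nodes of $T_\omega$ that cover $z$ and lie at winning levels. We distinguish three kinds of outer vertex.

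*Early vertices* are earlier than one of their partners. There are at most $K|\mathcal I|$ of them. The partners of any other outer vertex form a clique in $G$.

*Forked vertices* are not early, and have two partners representing nodes neither of which is an ancestor of the other. Fix $\gamma$ and $\omega$. Two such nodes $\nu,\nu'$ have different pairs $(x_j,a_j)$ in some common coordinate. By Lemma 1(a), they jointly cover at most a $\min(w(\nu),w(\nu'))/D$ fraction of $U^H$. Their representatives are adjacent, and we charge the pair to the later one. The fraction of forked vertices is thus at most
$$\frac KD\sum_{\nu\in T_\omega}w(\nu)\le\frac{KHm^H}{D}.$$

By (5), the early, forked and inner vertices together number at most $5KHm^H|\mathcal O|/D\le|\mathcal O|/K^r$. Each vertex is the last member of at most $K^r$ cliques of size $r+1$. So at most $|\mathcal O|$ hyperedges of $E'$ contain an early or forked vertex.

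*Every remaining outer vertex* has partners that form a clique and represent nodes on one root path. All these nodes are marked, except possibly the one at the smallest level. The number of partners is therefore at most one more than the credit. It is also at most $h$.

Lemma 4 and (4) now give
$$|E'|\le|\mathcal O|\left[1+\binom{9t^3}{r}+\frac{12h}{2^t}\binom hr\right]\le3|\mathcal O|\binom{9t^3}{r}\le3\left(\frac{9t^3}h\right)^rY.$$
This proves Proposition 1. ∎

### 7.5 Proof of Theorem 3

Let $\ell=\lceil\log_2k\rceil$, and take
$$r=1,\qquad t=2\ell+4,\qquad h=\lfloor k/(t+1)\rfloor.$$
For large $k$, condition (4) holds. The hypergraph is a graph, and Proposition 1 gives a gap of $h/(27t^3)=\Omega(k/\log^4k)$ between treewidth $k$ and treewidth $K$.

Take $K=|\psi|$, padding $\psi$ so that $K\ge k$. The number $n$ of vertices is polynomial in $|\psi|$, so $K\ge n^\epsilon$ for some $\epsilon>0$ depending only on $k$. ∎

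### 7.6 Proof of Theorem 2

**Multiplying the gap.** Again let $\ell=\lceil\log_2k\rceil$ and $K=|\psi|$. Now take
$$r=\ell,\quad t=(r+1)\ell+4,\quad h=\left\lfloor\frac{k}{\ell(t+1)}\right\rfloor,\quad L=\left\lfloor\frac{k-k/\ell}{r+1}\right\rfloor.$$
Condition (4) holds for large $k$. Let $E_1$ be the hypergraph of Section 6. To form $E_{j+1}$, give each $e\in E_1$ a private copy of $E_j$ on new vertices, and take all unions $e\cup e'$ with $e'$ in that copy. Put $E=E_L$. Its size is polynomial for fixed $k$.

Suppose that $\psi$ is satisfiable. Choose the $Y$ hyperedges of Proposition 1, and choose recursively in the copy belonging to each chosen $e$. Add $e$ to every bag of that copy's decomposition, and attach the result to a bag containing $e$. This gives $Y^L$ hyperedges of $E$ with treewidth at most $(t+1)h+(L-1)(r+1)\le k$.

Suppose that $\psi$ is unsatisfiable, and consider a subset of $E_{j+1}$ of treewidth at most $K$. The hyperedges $e\in E_1$ that it uses have treewidth at most $K$. So do the hyperedges $e'$ used with any one $e$. By induction, a subset of $E$ of treewidth at most $K$ has size at most $Y^L/\Delta$, where
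$$\Delta=\left(\tfrac13\left(\frac h{9t^3}\right)^r\right)^L\ge\left(\frac h{27t^3}\right)^{rL}.$$

Here $h/(27t^3)=\Omega(k/\ell^9)$ and $rL=k-O(k/\ell)$. Since $k^{O(k/\ell)}=2^{O(k)}$, there is an absolute $c>0$ with
$$\Delta/3>(ck/\log^9k)^k.$$
The last display of Section 7.4 also shows that $Y^L/\Delta\ge1$.

**Constructing the data.** Following Srebro [20], we represent hyperedges by slightly biased parities. Use one $\pm1$ attribute for each of the $n$ vertices of $E$, and a $\pm1$ class. Let $\kappa=\lfloor\max(k,A\log n)\rfloor$. For large formulas $\kappa\le K$, and $2^\kappa$ is polynomial in $n$.

Let $M$ be a sufficiently large constant multiple of $n|E|^3$. Take a small-bias multiset with $\epsilon=1/(12\cdot2^\kappa M^2)$. For every point $x$ in it and each class value $y=\pm1$, include the record $(x,y)$ exactly
$$M+y\sum_{e\in E}\chi_e(x)$$
times. Within class $y$, the mean of $\chi_T$ for nonempty $T$ is within $6\epsilon$ of $y/M$ if $T\in E$, and within $6\epsilon$ of zero otherwise.

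Let $F$ be a set of at most $\kappa+1$ attributes, and let $e(F)$ be the number of hyperedges contained in it. By Fourier expansion, the empirical distribution of $X_F$ in class $y$ has density $1+\xi$ relative to the uniform distribution, where
$$\Big|\xi-\frac yM\sum_{e\subseteq F}\chi_e\Big|\le M^{-2}.$$
Under the uniform distribution, $\xi$ has mean zero and the $\chi_e$ are orthonormal. Also $(1+\xi)\ln(1+\xi)=\xi+\xi^2/2+O(|\xi|^3)$. The entropy of $X_F$ in either class is therefore
$$|F|\ln2-\frac{e(F)+O(|E|^3/M)}{2M^2}.$$
No hyperedge is a singleton. So for $|S|\le\kappa$ and $v\notin S$,
$$2M^2\,I(X_v;X_S\mid C)=\big|\{e\in E:v\in e\subseteq S\cup\{v\}\}\big|+O(|E|^3/M). \tag{9}$$
By the choice of $M$, the error is at most $1/(4n)$.

Finally, repeat the whole data set until its size $N$ satisfies $N/(2M^2)\ge4n2^\kappa\ln N$. This keeps the size polynomial. The total penalty in (1), for any network of width at most $\kappa$, is then at most one quarter of $N/(2M^2)$.

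**Conclusion.** Say that a network *captures* $e$ if $v\in e\subseteq\Pi_v\cup\{v\}$ for some $v$. By acyclicity, there is at most one such $v$. Measure gain in units of $N/(2M^2)$. By (9), the MDL gain and the likelihood gain of a network of width at most $\kappa$ are both within $1/2$ of the number of hyperedges it captures.

Captured hyperedges are cliques of the moral graph. If $\psi$ is unsatisfiable, a network of width at most $\kappa$ therefore captures at most $Y^L/\Delta$ of them.

If $\psi$ is satisfiable, take a $k$-completion of the $Y^L$ chosen hyperedges, and give each attribute its earlier neighbors as parents. This network has width at most $k$ and captures them all. Thus $\mathrm{OPT}_k\ge Y^L-1/2\ge Y^L/2$. An algorithm with ratio less than $\Delta/3$ would return a network capturing more than
$$\frac{3Y^L}{2\Delta}-\frac12\ge\frac{Y^L}{\Delta}$$
hyperedges. Counting the hyperedges captured by its output would decide 3SAT. ∎
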